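\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The diameter of the weight polytope of almost all weighted games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The winning coalitions of a weighted game determine its normalized weights only up to a polytope. We ask how large this polytope is for a game chosen uniformly at random from all weighted games with $n$ labeled players. We show that, with probability tending to one, its $\ell_1$-diameter is $n^{2/3}2^{-n}$ up to a power of $\log n$. For almost all games, this is also the best accuracy with which a power distribution can approximate all normalized weight vectors of the game at once.
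\end{abstract}

\maketitle

\section{Introduction}

Suppose that three factions hold $48$, $47$, and $5$ seats in a council that decides by simple majority. An observer who is told which coalitions can pass a motion learns only that two factions are necessary and sufficient. The seat numbers might as well be $5$, $47$, and $48$. With $n$ factions the observer receives $2^n$ answers, and may hope to locate the seat shares much more precisely. How precisely, as a rule?

The closure of the set of normalized weight vectors of a weighted game $v$ is its weight polytope $\W(v)$, see e.g.\ \cite{KK,Kurz} and, for a related polytope, \cite{MP}. Kurz \cite{Kurz} initiated the study of its diameter. He showed that a normalized weight vector with quota $q\in(0,1)$ and largest entry $\Delta$ is within $\ell_1$-distance $4\Delta/\min\{q,1-q\}$ of every other normalized weight vector of the same game. This is tight up to a constant in the worst case, and it is never smaller than $8/n$. He also remarked that, in view of the large number of weighted games, the bound should not be tight for most of them.

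That number is now well understood. After the work of Zuev \cite{Zuev} and of Kahn, Koml\'os, and Szemer\'edi \cite{KKS}, Xie \cite{Xie} proved that there are $(2+o(1))\binom{2^n-1}{n}$ threshold functions, a formula stated earlier by Irmatov \cite{Irm}. The corresponding cones of weights have $(2+o(1))n$ facets on average \cite{Anthony,Xie}. Counting shows that most weight polytopes have tiny volume. It does not tell us how long they are, and we know of no earlier determination of the typical diameter. We prove that almost all weighted games $v$ with $n$ labeled players satisfy
$$
  \frac{n^{2/3}}{2^n(\log n)^{10}}\le \diam(\W(v))\le \frac{n^{2/3}(\log n)^{C}}{2^n},
$$
where $C$ is an absolute constant, see Theorem~\ref{thm_main}.

The exponent $2/3$ can be explained informally. We view a game from the vertex at which a random linear function of weights and quota is minimal. There, $n$ coalitions meet the quota exactly, and each has a Lagrange multiplier, typically of order one. If $k$ of these coalitions are set aside, the other multipliers contain nearly independent noise of size $k^{-1/2}$. About $nk^{-1/2}$ multipliers are below this noise level, and this number equals $k$ for $k=n^{2/3}$. It turns out that the directions leading from the vertex into the polytope essentially fill that many dimensions. About as many further coalitions are needed to block all of them, and the $k$-th closest coalition is at distance about $k2^{-n}$.

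The last point requires a two-sided equidistribution result for the hyperplanes close to a random vertex, at scale $n^{2/3}2^{-n}$. The closest result is due to Hu, Song, and Wu \cite{HSW}. Their solution of the singularity problem for random sign matrices gives upper bounds for concentration down to scale $n^{1+\varepsilon}2^{-n}$. Like them, we use high moments and Fourier decay. Our comparison of neighboring scales is in the spirit of the high-low method \cite{GSW}.

The paper is organized as follows. Section~\ref{sec_model} translates the problem into one about random sign matrices. Section~\ref{sec_close} treats the hyperplanes close to a vertex. The lower bound is proved in Section~\ref{sec_lower} and the upper bound in Section~\ref{sec_upper}. Section~\ref{sec_appl} gives an application to power indices, and Section~\ref{sec_concl} lists open problems. Four technical proofs are collected in an appendix.

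\section{Weight polytopes and random sign matrices}
\label{sec_model}

Let $N=\{1,\dots,n\}$, $w\in\R^n_{\ge0}$, and $0<q\le w(N)$, where $w(S)=\sum_{i\in S}w_i$. In the \emph{weighted game} $v=[q;w]$ a coalition $S\subseteq N$ is winning if $w(S)\ge q$ and losing otherwise. Two games are equal if they have the same winning coalitions. The representation is \emph{normalized} if $w(N)=1$. A \emph{null player} never affects whether a coalition wins. Following \cite{Kurz}, we set
$$
  \W(v)=\{w\in\R^n_{\ge 0}\mid w(N)=1,\ w(S)\ge w(T)\text{ for all winning $S$ and losing $T$}\}
$$
and measure $\diam(\W(v))$ in the norm $\|\cdot\|_1$. A property holds for \emph{almost all} weighted games if the proportion of weighted games on $N$ having it tends to one.

Throughout, $n$ is large, $L=\log n$, $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ denote positive constants that may change from line to line. We write \emph{w.h.p.} for ``with probability $1-o(1)$''.

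Let $d=n+1$ and $X=\{-1,1\}^d$, with coordinates $0,\dots,n$. The $2^n$ hyperplanes $x^\perp$, $x\in X$, divide $\R^d$ into closed pointed cones, called \emph{chambers}. Put $|u|_*=\sum_{i=1}^n|u_i|$, and for a chamber $Z$ let
$$
  D(Z)=\sup\{|u-u'|_*\mid u,u'\in Z,\ |u|_*=|u'|_*=1\}.
$$
Let $x^S\in X$ have its entries $1$ exactly on $S\cup\{0\}$. For $u=(w(N)-2q,w)$ we have $\ip{x^S}{u}=2(w(S)-q)$, so each weighted game $v$ corresponds to a chamber $Z(v)$. If $v$ has no null player, then $u_1,\dots,u_n\ge0$ on $Z(v)$, and hence $\diam(\W(v))=D(Z(v))$.

Let $A$ be the $n\times d$ matrix with independent uniform rows $a_1,\dots,a_n\in X$. By \cite[Theorem~3]{Xie},
\begin{equation}\label{eq_xie}
  \text{w.h.p.\ $A$ has rank $n$ and }\operatorname{span}(a_1,\dots,a_n)\cap X=\{\pm a_1,\dots,\pm a_n\}.
\end{equation}
When $A$ has rank $n$, the \emph{vertex} $o$ is a unit vector with $Ao=0$. Its sign is chosen by an arbitrary rule depending on $A$, and all our statements hold for every such rule. Let $g\in\R^d$ be an independent standard Gaussian vector and $A^+=A^T(AA^T)^{-1}$. Set
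$$
  \lambda=(A^+)^Tg,\qquad K=\{u\in\R^d\mid \lambda_i\ip{a_i}{u}\ge0\text{ for all }i\in N\}.
$$
Note that $\ip{g}{z}=\sum_i\lambda_i\ip{a_i}{z}$ for $z\perp o$. The next lemma rests on the classical device of counting cells by their lowest vertices.

\begin{Lemma}\label{lem_reduction}
Let $I_n$ be intervals such that, for every sign rule, w.h.p.\ each chamber $Z$ with $o\in Z\subseteq K$ satisfies $D(Z)\in I_n$. Then $\diam(\W(v))\in I_n$ for almost all weighted games $v$.
\end{Lemma}
\begin{proof}
Put $b_n=\binom{2^n}{n}\sim 2^{n^2}/n!$. By Schl\"afli's bound, $m$ linear hyperplanes divide $\R^r$ into at most $2\sum_{i<r}\binom{m-1}{i}$ parts, see \cite{Cover}. So there are at most $(2+o(1))b_n$ chambers, and a further linear hyperplane meets the interior of only $o(b_n)$ of them.

Take independent standard Gaussian vectors $g',\ell$. Orient $o$ so that $\ip{\ell}{o}>0$, and write $g'=\sum_i\lambda_i'a_i+\mu\ell$ with $\mu=\ip{g'}{o}/\ip{\ell}{o}$. Given $A$ and $\mu$, the vector $g'-\mu\ell$ is a positive multiple of a standard Gaussian vector in $o^\perp$. Thus the cone $K'$ defined by $\lambda'$ has the same conditional law as $K$. Call $A$ good if it has the property in \eqref{eq_xie} and $D(Z)\in I_n$ for each chamber with $o\in Z\subseteq K'$. The hypothesis, used for two opposite sign rules, shows that $A$ is good w.h.p. Goodness depends only on the set of hyperplanes $a_i^\perp$. So we can fix generic $g',\ell$ for which $(1-o(1))b_n$ such sets are good.

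For a good set, no other hyperplane passes through $o$, so there is a chamber $Z$ with $o\in Z\subseteq K'$. On $\{u\in Z\mid\ip{\ell}{u}=1\}$ the function $\ip{g'}{u}$ has a unique minimizer, which is a multiple of $o$. Hence different good sets give different chambers. Both $Z$ and $-Z$ can arise only if $\ell^\perp$ meets the interior of $Z$. Since $D(-Z)=D(Z)$, we obtain $(2-o(1))b_n$ chambers with $D(Z)\in I_n$, which leaves $o(b_n)$ exceptions.

At most $(2+o(1))nb_{n-1}=o(2^{-n}b_n)$ chambers belong to threshold functions that ignore some variable. These include the chambers of all games with a null player. Under sign changes of the coordinates $1,\dots,n$, the other chambers fall into orbits of size $2^n$. Each orbit contains exactly one chamber $Z(v)$, and $D$ is constant on it. So there are $(2+o(1))2^{-n}b_n$ weighted games, and the assertion fails for $o(2^{-n}b_n)$ of them.
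\end{proof}

We use the following standard facts. A unit vector in $\R^m$ is \emph{$(\kappa,\rho)$-compressible} if it is within distance $\rho$ of a vector with at most $\kappa m$ non-zero entries. In (F2) and (F3), $\xi=\sum_it_ix_i$, where $\|t\|=1$ and the $x_i\in X$ are independent and uniform.
\begin{itemize}
\item[(F1)] There are $\kappa_0,\rho_0>0$ such that a uniform sign matrix $G$ with both dimensions in $[0.9d,d]$ satisfies, with probability $1-e^{-cn}$, that $\|G\|\le C\sqrt n$ and $\|Gu\|\ge c\sqrt n$ for all $(\kappa_0,\rho_0)$-compressible $u$ \cite[Proposition~2.3, Lemma~2.6]{RV09}.
\item[(F2)] If $P$ is a fixed orthogonal projection of rank $r$, then $\PP(|\|P\xi\|-\sqrt r|>s)\le2e^{-cs^2}$ for all $s>0$ \cite[Theorem~2.1]{RV13}.
\item[(F3)] If $H$ is spanned by $d-r$ further independent uniform elements of $X$, where $0<r<cd$, then $\PP(\dist(\xi,H)<s\sqrt r)\le(Cs)^r+e^{-cn}$ for all $s>0$ \cite[Theorem~4.1]{RV09}. In particular, $A$ has rank $n$ with probability $1-e^{-cn}$.
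\item[(F4)] Let $P$ be an orthogonal projection of rank $r$ with $\|Pe_i\|\le\eta$ for all coordinate vectors $e_i$, and let $x\in X$ be uniform. Then the probabilities of $Px$ and $Pg$ to lie in a given convex set differ by at most $C_r\eta$ \cite{Bentkus}.
\end{itemize}

For $J\subseteq N$ let $E_J=\{a_i\mid i\notin J\}^\perp$, and let $P_J$ be the orthogonal projection onto $E_J$. If $A$ has rank $n$, which we tacitly assume, then $\dim E_J=|J|+1$. Let $A_k$ be the matrix with rows $a_{k+1},\dots,a_n$ and $U_k=A_k^T(A_kA_k^T)^{-1}$. Every $z\in\R^d$ has the orthogonal decomposition
\begin{equation}\label{eq_decomp}
  z=P_{[k]}z+U_kA_kz.
\end{equation}

\begin{Lemma}\label{lem_kernels}
Each of the following holds w.h.p.
\begin{itemize}
\item[(a)] $|u|_*\ge c\sqrt n\,\|u\|$ for all $J$ with $|J|\le n^{3/4}$ and all $u\in E_J$.
\item[(b)] $\|P_{[k]}e_i\|\le n^{-c}$ for all $k\le n^{3/4}$ and all $i$.
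\item[(c)] For a given $k\in[n^{1/2},n^{3/4}]$, every $y$ with at most $k/L^2$ non-zero entries satisfies $0.99\|y\|^2\le k\|U_ky\|^2\le1.01\|y\|^2$.
\end{itemize}
\end{Lemma}
\begin{proof}
Parts (a) and (c) are union bounds, and for (b) we reveal the rows one by one. The details are in the appendix.
\end{proof}

Put $s_0=\exp(-2n^{0.95})$. Call $x_1,\dots,x_m\in X$ \emph{isolated} if every element of $X\setminus\{\pm x_1,\dots,\pm x_m\}$ has distance at least $s_0$ from their span. We need a metric variant of results of Odlyzko \cite{Odl} and of \cite{KKS}.

\begin{Lemma}\label{lem_isolated}
If $0.9d\le m\le d-n^{1/10}/2$, then $m$ independent uniform elements of $X$ are isolated with probability at least $1-e^{-cn}$.
\end{Lemma}
\begin{proof}
We adapt the net argument of \cite{RV09} and, as in \cite{JSS}, treat relations with two dominant terms separately. See the appendix.
\end{proof}

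\section{Hyperplanes close to a random vertex}
\label{sec_close}

Fix an integer $k\in[n^{1/10},n^{3/4}]$ and put
$$
  E=E_{[k]},\qquad X'=X\setminus\{\pm a_i\mid i>k\},\qquad \Lambda=L^{1000},\qquad r_0=k\Lambda^32^{-n}.
$$
For $f\colon X\to\R_{\ge0}$, $u\in E$, and $\delta>0$ define
$$
  M_\delta f(u)=\frac{1}{\delta|X|}\sum_{x\in X',\ 0<\ip{x}{u}\le\delta}f(x).
$$
Let $\mathcal F$ be a set of functions $X\to\R_{\ge 0}$ that contains the constant $1$. We assume that there is a fixed $C_0\ge1$ with
\begin{equation}\label{eq_subg}
  \frac1{|X|}\sum_{x\in X}f(x)^m\le(C_0m)^{m/2}\qquad\text{for all $f\in\mathcal F$ and $m\ge1$.}
\end{equation}
Let $\mathcal N$ be a set of unit vectors of $E$. Both $\mathcal F$ and $\mathcal N$ have at most $L^{3k}$ elements and depend only on $A_k$. A unit vector $u\in E$ is \emph{balanced} if it is orthogonal to no $x\in X'$ and, for all $\delta\in[r_0,1]$,
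\begin{align}
  M_\delta f(u)&\le L&&\text{for all }f\in\mathcal F,\label{eq_bal1}\\
  M_\delta\one_{\{\ip{\cdot}{e}\le-1\}}(u)&\ge c_0&&\text{for all }e\in\mathcal N\text{ with }|\ip{e}{u}|\le\tfrac12.\label{eq_bal2}
\end{align}
Here $c_0>0$ is a sufficiently small absolute constant. Let $\sigma$ be the uniform probability measure on the unit sphere of $E$, and let $\Omega$ be the set of unit vectors of $E$ that are not balanced.

\begin{Lemma}\label{lem_balanced}
W.h.p.\ $\sigma(\Omega)\le L^{-5k}$.
\end{Lemma}
\begin{proof}
We compare $M_\delta f$ with $M_{2\delta}f$ by a moment of order about $k/100$ and sum over the scales. This is carried out in the appendix.
\end{proof}

The possible vertices form a finite set, which could a priori lie deep inside $\Omega$. However, \eqref{eq_bal1} limits the number of vertices close to a balanced point. This lets us descend one scale at a time.

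\begin{Proposition}\label{prop_close}
W.h.p.\ there is a balanced $u$ with $\|u-o\|\le r_0$.
\end{Proposition}
\begin{proof}
Fix $A_k$ of full rank with $\sigma(\Omega)\le L^{-5k}$. The rows $a_1,\dots,a_k$ remain independent and uniform. W.h.p.\ they lie in $X'$ and satisfy $\|P_{[k]}a_i\|\le2\sqrt k$, by (F2). We include these properties in all events below.

For a unit vector $y\in E$, let $B(y,r)$ be the cap of unit vectors of $E$ within distance $r$ of $y$. Its measure lies between $(cr)^k$ and $(Cr)^k$ for $r\le8$. Call $y$ \emph{$r$-bad} if $\Omega$ contains more than half of $B(y,r)$. No point is $r$-bad for $r\ge2$. So, if $o$ is $r_0$-bad, then for one of at most $n$ values $r=2^ir_0<2$ the event $\mathcal E_r$ occurs that $o$ is $r$-bad but not $2r$-bad.

Choose a maximal set of $r$-bad points with mutual distances greater than $2r$. Their caps of radius $r$ are disjoint, and $\Omega$ contains half of each. Hence the union $V$ of their caps of radius $4r$ satisfies $\sigma(V)\le C^k\sigma(\Omega)$. The set $V$ depends only on $A_k$, and on $\mathcal E_r$ it contains $B(o,2r)$.

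Let $u$ be uniform in $B(o,2r)$. Its component orthogonal to $o$ has length at most $2r$ and a uniform direction in a space of dimension $k$. So, with probability $1-o(1)$,
\begin{equation}\label{eq_rows}
  |\ip{a_i}{u}|\le4rL\qquad\text{for all }i\le k.
\end{equation}
On $\mathcal E_r$, the balanced $u\in V$ satisfying \eqref{eq_rows} therefore have measure at least $\frac14\sigma(B(o,2r))\ge(cr)^k$.

On the other hand, fix a balanced $u$. By \eqref{eq_bal1} for $f=1$, the probability that $a_1,\dots,a_k$ lie in $X'$ and satisfy \eqref{eq_rows} is at most $(8rL^2)^k$. Fubini's theorem gives
$$
  \PP(\mathcal E_r)(cr)^k\le\sigma(V)(8rL^2)^k,
$$
so that $\PP(\mathcal E_r)\le(CL^{-3})^k$. Summing over $r$ shows that w.h.p.\ $o$ is not $r_0$-bad.
\end{proof}

\section{A lower bound for the typical diameter}
\label{sec_lower}

We first show that the signs of the multipliers are hard to guess from $A$.

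\begin{Lemma}\label{lem_small}
Let $k=\lceil n^{2/3}\rceil$ and $\theta_i=\ip{P_{[k]}g}{A^+e_i}$ for $k<i\le n$. W.h.p.\ at least $k/L^2$ indices satisfy $|\theta_i|\le k^{-1/2}$.
\end{Lemma}
\begin{proof}
A second moment argument reduces this to intervals of fixed length, where a central limit theorem applies. See the appendix.
\end{proof}

\begin{Lemma}\label{lem_signs}
Let $\mathcal B\subseteq\{-1,1\}^n$ depend only on $A$ and have at most $\exp(n^{2/3}/L^3)$ elements. Then w.h.p.\ $\sgn\lambda\notin\mathcal B$.
\end{Lemma}
\begin{proof}
Keep the notation of Lemma~\ref{lem_small}. Applying \eqref{eq_decomp} to $A^+e_i$ gives $\lambda_i=\theta_i+\xi_i$ for $i>k$, where $\xi=U_k^Tg$. Given $A$, the vectors $\theta$ and $\xi$ are independent. Fix $A$ and $\theta$ satisfying Lemmas~\ref{lem_kernels}(c) and \ref{lem_small}, and a set $I$ of $s=\lfloor k/L^2\rfloor$ indices with $|\theta_i|\le k^{-1/2}$.

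The covariance matrix of $\xi_I$ has its eigenvalues in $[0.99/k,1.01/k]$. So the density of $\xi_I$ is at most $(1.01/0.99)^{s/2}$ times that of $s$ independent centered normal variables of variance $1.01/k$. After adding $\theta_i$, each of those has a prescribed sign with probability at most $0.85$. Thus every value of $\sgn\lambda$ has conditional probability at most $0.9^s$, and $0.9^s|\mathcal B|=o(1)$.
\end{proof}

Next we find, in every $E_J$ of suitable dimension, a long segment that crosses no further hyperplane. Put $j=\lfloor n^{2/3}/L^4\rfloor$ and $t=jL^{-5}2^{-n}$.

\begin{Lemma}\label{lem_segments}
W.h.p., for every $J\subseteq N$ with $|J|=j$ there is $z_J\in E_J\cap o^\perp$ with $\|z_J\|=t$ and
$$
  |\ip{x}{z_J}|\le|\ip{x}{o}|\qquad\text{for all }x\in X\setminus\{\pm a_1,\dots,\pm a_n\}.
$$
\end{Lemma}
\begin{proof}
We use Section~\ref{sec_close} with $k=\lceil n^{1/10}\rceil$, $\mathcal N=\emptyset$, and $\mathcal F=\{1,f\}$, where
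$$
  f(x)=1+\max_{|J|=j}\|P_{[k]\cup J}\,x\|/\sqrt{jL}.
$$
This function is even, depends only on $A_k$, and takes values in $[1,\sqrt d]$. It satisfies \eqref{eq_subg}, by (F2) and a union bound over at most $e^{jL}$ sets $J$. Let $u$ be given by Proposition~\ref{prop_close} and put $\beta=jL^{-3}2^{-n}$. Then $|\ip{x}{u-o}|\le\sqrt d\,r_0\le\beta$ for all $x\in X$.

Call $x\in X'$ \emph{close} if $|\ip{x}{o}|\le\beta f(x)$. For $h\ge1$, a close $x$ with $h\le f(x)<2h$ has $|\ip{x}{u}|\le3h\beta$. By \eqref{eq_bal1} there are at most $6\beta|X|L=12j/L^2$ such vectors. Summing over $h=1,2,4,\ldots\le\sqrt d$ shows that at most $j/2$ vectors are close. Similarly, \eqref{eq_bal1} for the constant function shows that at most $n^3$ vectors $x\in X'$ have $|\ip{x}{o}|\le n^22^{-n}$.

Given $J$, the vectors of $E_J\cap o^\perp$ that are orthogonal to all close vectors form a space of dimension at least $j/2$. Choose $z$ uniformly from its sphere of radius $t$. For each $x$, with probability at least $1-2e^{-cL^2}$,
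$$
  |\ip{x}{z}|\le tL\|P_Jx\|/\sqrt j\le tL^{3/2}f(x)\le\beta f(x).
$$
So some $z$ satisfies this for all of the at most $n^3$ vectors above. This settles those among them that are not close. Close vectors have $\ip{x}{z}=0$. All remaining $x\in X'$ satisfy $|\ip{x}{z}|\le t\sqrt d\le n^22^{-n}<|\ip{x}{o}|$.
\end{proof}

\begin{Proposition}\label{prop_lower}
W.h.p.\ each chamber $Z$ with $o\in Z\subseteq K$ has $D(Z)\ge n^{2/3}L^{-10}2^{-n}$.
\end{Proposition}
\begin{proof}
Choose the $z_J$ as functions of $A$. Let $\mathcal B$ consist of all $\varepsilon\in\{-1,1\}^n$ for which there is no $J$ of size $j$ with $\varepsilon_i\ip{a_i}{z_J}\ge0$ for all $i\in J$. On every set of $j$ coordinates, $\mathcal B$ misses a sign pattern. The Sauer--Shelah lemma \cite{Sauer} gives $|\mathcal B|\le\sum_{i<j}\binom ni\le\exp(n^{2/3}/L^3)$. By Lemma~\ref{lem_signs}, w.h.p.\ some $z_J$ lies in $K$.

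The point $y=o+z_J$ satisfies the inequalities of $Z$ belonging to $\pm a_i$, since $y\in K$. It satisfies all others by Lemma~\ref{lem_segments}, so $y\in Z$. The vector $y/|y|_*-o/|o|_*$ lies in $E_J$, and its component orthogonal to $o$ has length $t/|y|_*\ge t/(2\sqrt n)$. Lemma~\ref{lem_kernels}(a) yields $D(Z)\ge ct$.
\end{proof}

\section{An upper bound for the typical diameter}
\label{sec_upper}

In this section $k=\lceil n^{2/3}L^9\rceil$, $s=\lfloor n^{2/3}L\rfloor$, and $E=E_{[k]}$. Let $\mathcal V$ be the family of subspaces $U_k\R^J$ with $J\subseteq\{k+1,\dots,n\}$ and $|J|=s$. It depends only on $A_k$. We show that the whole cone $K$ is nearly contained in $E$. The decomposition into blocks is borrowed from compressed sensing \cite{CRT}.

\begin{Lemma}\label{lem_cone}
W.h.p., for every unit vector $z\in K\cap o^\perp$, the vector $z-P_{[k]}z$ is a sum of vectors from members of $\mathcal V$ whose norms add up to at most $CL^{-3}$.
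\end{Lemma}
\begin{proof}
Put $m=\lceil n^{2/3}L^3\rceil$, $\tau=L/\sqrt m$, and $I=\{i>m\mid|\lambda_i|\le2\tau\}$. W.h.p.\ Lemma~\ref{lem_kernels}(c) holds for $m$ and for $k$, and Gaussian tail bounds give $\|P_{[m]}g\|\le2\sqrt m$ and $\|U_m^Tg\|_\infty\le\tau$. Given $A$, the variable $\lambda_i$ is centered normal with standard deviation $1/\|P_{\{i\}}a_i\|$. By (F2), $\EE|I|\le Cn\tau=o(n^{2/3})$. So w.h.p.\ $|I|\le n^{2/3}$.

Let $y=A_mz$. Since $z\in K\cap o^\perp$, all terms of $\ip{g}{z}=\sum_i\lambda_i\ip{a_i}{z}$ are non-negative. With \eqref{eq_decomp} we obtain
$$
  2\tau(\|y\|_1-\|y_I\|_1)\le\ip{g}{z}\le2\sqrt m+\tau\|y\|_1,
$$
and therefore
\begin{equation}\label{eq_l1}
  \|y\|_1\le2m/L+2n^{1/3}\|y\|.
\end{equation}
Write $y=y^0+y^1+\cdots$, where $y^0$ keeps the $s$ entries of largest modulus, $y^1$ the next $s$, and so on. Then $\Sigma:=\sum_{l\ge1}\|y^l\|\le\|y\|_1/\sqrt s$. As $s\le m/L^2$, Lemma~\ref{lem_kernels}(c) gives
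$$
  1\ge\|U_my\|\ge(0.99\|y^0\|-1.01\Sigma)/\sqrt m.
$$
Put $T=\|y^0\|+\Sigma\ge\|y\|$. The last inequality and \eqref{eq_l1} imply
$$
  T\le2\sqrt m+3\|y\|_1/\sqrt s\le C\sqrt m+CT/\sqrt L,
$$
so $T\le C\sqrt m$. Finally, let $\tilde y^l$ be the restriction of $y^l$ to the indices above $k$. Then $z-P_{[k]}z=\sum_lU_k\tilde y^l$ and $\sum_l\|U_k\tilde y^l\|\le2T/\sqrt k\le CL^{-3}$.
\end{proof}

\begin{Proposition}\label{prop_upper}
W.h.p.\ each chamber $Z$ with $o\in Z\subseteq K$ has $D(Z)\le n^{2/3}L^{C}2^{-n}$.
\end{Proposition}
\begin{proof}
Let $\mathcal N$ be an $L^{-2}$-net of the unit sphere of $E$ with at most $(3L^2)^{k+1}$ points. Let $\mathcal F$ consist of $1$ and the functions $|\ip{\cdot}{y}|$, where $y$ runs through $\frac12$-nets of the unit spheres of $E$ and of all members of $\mathcal V$. We can achieve $|\mathcal F|\le1+5^{k+1}+(5n)^s\le L^{3k}$, and \eqref{eq_subg} is Khintchine's inequality. Take $u$ from Proposition~\ref{prop_close} and put $\delta=L^4r_0$. A seminorm that is at most $L$ on a $\frac12$-net is at most $2L$ on the sphere. Hence
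\begin{equation}\label{eq_seminorm}
  M_\delta|\ip{\cdot}{y}|(u)\le2L\|y\|\qquad\text{whenever $y$ lies in $E$ or in a member of $\mathcal V$.}
\end{equation}

Let $z\in K\cap o^\perp$ be a unit vector. By Lemma~\ref{lem_cone} there is $e\in\mathcal N$ such that $z-e$ is a sum of vectors as in \eqref{eq_seminorm} of total norm at most $2L^{-2}$. In particular, $|\ip{e}{u}|=o(1)$. Give each $x\in X'$ with $0<\ip{x}{u}\le\delta$ the mass $1/(\delta|X|)$. By \eqref{eq_bal2}, the vectors with $\ip{x}{e}\le-1$ have mass at least $c_0$. We discard
\begin{itemize}
\item those with $\ip{x}{u}\le\delta/L^2$, of mass at most $1/L$ by \eqref{eq_bal1};
\item those with $|\ip{x}{u-o}|\ge\delta/L^2$, of mass at most $2/L$ by \eqref{eq_seminorm};
\item those with $|\ip{x}{z-e}|\ge\frac12$, of mass at most $8/L$ by \eqref{eq_seminorm}.
\end{itemize}
Some $x$ remains, and it satisfies $0<\ip{x}{o}\le2\delta$ and $\ip{x}{z}\le-\frac12$. Since $o\in Z$, the function $\ip{x}{\cdot}$ is non-negative on $Z$. Thus $\alpha o+\beta z\in Z$ with $\beta>0$ forces $\alpha>0$ and $\beta\le4\delta\alpha$.

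Every point of $Z\setminus\R o$ has this form for some $z$, and $-o\notin Z$. So every non-zero point of $Z$ is a positive multiple of some $o+y$ with $\|y\|\le4\delta$. By Lemma~\ref{lem_kernels}(a),
$$
  \left|\frac{o+y}{|o+y|_*}-\frac{o}{|o|_*}\right|_*\le\frac{2|y|_*}{|o|_*}\le C\delta.
$$
Hence $D(Z)\le CkL^{3004}2^{-n}$.
\end{proof}

\begin{Theorem}\label{thm_main}
There is an absolute constant $C$ such that almost all weighted games $v$ on $N=\{1,\dots,n\}$ satisfy
$$
  \frac{n^{2/3}}{2^n(\log n)^{10}}\le \diam(\W(v))\le \frac{n^{2/3}(\log n)^{C}}{2^n}.
$$
\end{Theorem}
\begin{proof}
Propositions~\ref{prop_lower} and \ref{prop_upper} verify the hypothesis of Lemma~\ref{lem_reduction}.
\end{proof}

\section{Applications}
\label{sec_appl}

A power index assigns a vector $\varphi(v)\in\R^n_{\ge0}$ to each weighted game $v$. It is \emph{representation compatible} if $\varphi(v)$ is always the weight vector of a normalized representation of $v$. An example is the center of mass of $\W(v)$, see \cite{KK}. The worst case estimates of \cite[Section~5]{Kurz} for the distance between power and weights have the following counterpart.

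\begin{Corollary}
Almost all weighted games $v$ have both of the following properties.
\begin{itemize}
\item[(i)] Every representation compatible index $\varphi$ and every normalized representation $(q;w)$ of $v$ satisfy $\|w-\varphi(v)\|_1\le n^{2/3}(\log n)^C2^{-n}$.
\item[(ii)] For every power index $\varphi$, some normalized representation $(q;w)$ of $v$ satisfies $\|w-\varphi(v)\|_1\ge\frac13n^{2/3}(\log n)^{-10}2^{-n}$.
\end{itemize}
\end{Corollary}
\begin{proof}
In (i) both vectors lie in $\W(v)$. For (ii), one endpoint of a diameter of $\W(v)$ has distance at least $\frac12\diam(\W(v))$ from $\varphi(v)$. Moving it slightly towards a normalized weight vector of $v$ makes all inequalities $w(S)\ge w(T)$ strict, so that a suitable quota exists. Now apply Theorem~\ref{thm_main}.
\end{proof}

\section{Conclusion}
\label{sec_concl}

For almost all weighted games, the winning coalitions determine the normalized weights up to an $\ell_1$-error of $n^{2/3+o(1)}2^{-n}$, and no better. We have not optimized the powers of the logarithm, and our bounds are purely asymptotic. We expect that $2^nn^{-2/3}\diam(\W(v))$ has a limit distribution. It also remains to find the typical order of the diameter in the maximum norm, and to decide whether the exponent $2/3$ persists if games are counted up to isomorphism or if the relative quota is prescribed.

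\appendix
\section{Delayed proofs}

\begin{proof}[Proof of Lemma~\ref{lem_kernels}]
(a) There are $e^{o(n)}$ sets $J$. By (F1), w.h.p.\ no $E_J$ contains a $(\kappa_0,\rho_0)$-compressible vector. From a unit vector $u\in E_J$ delete coordinate $0$ and the $\lfloor\kappa_0d\rfloor-1$ other coordinates of largest modulus. The rest has norm at least $\rho_0$ and entries of modulus at most $C/\sqrt n$. So its $\ell_1$-norm is at least $c\sqrt n$.

(b) It suffices to take $k=\lfloor n^{3/4}\rfloor$. Reveal $a_n,a_{n-1},\dots,a_{k+1}$ in turn. Let $P$, of rank $r$, project onto the orthogonal complement of the rows revealed so far. If $Pe_i\ne0$, the next row $a$ multiplies $\|Pe_i\|^2$ by $1-\ip{a}{y}^2/\|Pa\|^2$, where $y=Pe_i/\|Pe_i\|$. By the inequalities of Paley--Zygmund and Markov, we have $\ip{a}{y}^2\ge\frac14$ and $\|Pa\|^2\le16r$ with conditional probability at least $\frac18$. So for each fixed integer $h\ge1$ and large $n$,
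$$
  \EE\big[\|P_{[k]}e_i\|^{2h}\one_{\{A_k\text{ has full rank}\}}\big]\le\prod_{r=k+2}^{d}\Big(1-\frac{h}{1024r}\Big)\le n^{-h/5000}.
$$
For a large $h$, Markov's inequality and a union bound over $i$ give (b).

(c) Fix $J\subseteq\{k+1,\dots,n\}$ of size $s=\lfloor k/L^2\rfloor$. By the Schur complement formula, the $J\times J$ block of $U_k^TU_k=(A_kA_k^T)^{-1}$ is the inverse of the Gram matrix of the vectors $P_{[k]\cup J}\,a_i$, $i\in J$. The projection has rank $k+s+1$ and is independent of these rows. By (F2) and a $\frac14$-net, the Gram matrix is within $k/200$ of $k$ times the identity, except with probability $9^se^{-ck}$. There are at most $n^s=e^{o(k)}$ sets $J$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_isolated}]
Let $G$ be the $d\times m$ matrix with the given columns $x_1,\dots,x_m$, and put $Q_0=\exp(n^{0.95})$, so that $s_0=Q_0^{-2}$. At the cost of probability $e^{-cn}$ we assume $\|G\|\le C\sqrt n$ and $|\ip{x_i}{x_l}|\le d/2$ for $i\ne l$. Small constants $\beta$, $\rho\le\rho_0$, and $\kappa\le\kappa_0$ will be chosen in this order. Compressibility refers to $(\kappa,\rho)$.

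\emph{Step 1.} We show that, with probability $1-e^{-cn}$, there are no incompressible unit vector $u$, $\alpha\in\R$, and $h\in\{0,\pm1\}^d$ with $\|Gu-\alpha h\|\le1/Q_0$. The relevant vectors $\alpha h$ have norm at most $C\sqrt n$, so they have a $1/Q_0$-net of at most $4^d$ points $b$. Define
$$
  \operatorname{LCD}(u)=\inf\{\theta>0\mid\dist(\theta u,\mathbb Z^m)<\min(\gamma\theta,\mu\sqrt d)\}.
$$
For small $\gamma=\gamma(\kappa,\rho)$ and any fixed $\mu>0$, incompressible vectors have $\operatorname{LCD}(u)\ge c\sqrt d$ \cite[Lemma~3.6]{RV09}. For $\varepsilon\ge1/\operatorname{LCD}(u)$, a coordinate of $Gu$ lies within $\varepsilon$ of a given number with probability at most $C\varepsilon+Ce^{-c\mu^2d}$ \cite[Theorem~3.3]{RV09}. As the coordinates are independent, tensorization \cite[Lemma~2.2]{RV08} yields
\begin{equation}\label{eq_tensor}
  \PP(\|Gu-b\|\le\varepsilon\sqrt d)\le(C\varepsilon)^d\qquad\text{for }\varepsilon\ge1/\min\{\operatorname{LCD}(u),Q_0\}.
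\end{equation}
The constants do not depend on $\mu$.

Consider the incompressible $u$ with $Q\le\operatorname{LCD}(u)<2Q$, where $c\sqrt d\le Q\le Q_0$. Each is within $2\mu\sqrt d/Q$ of the direction of an integer vector of norm at most $4Q$. So this set contains a $4\mu\sqrt d/Q$-net of at most $(CQ/\sqrt d)^m$ points. By \eqref{eq_tensor} with $\varepsilon=C\mu\sqrt d/Q$, it contributes probability at most
$$
  4^d(CQ/\sqrt d)^m(C\mu\sqrt d/Q)^d\le(C\mu)^d\le e^{-d}
$$
if $\mu$ is small. Fewer than $n$ dyadic values of $Q$ are needed. The set of unit vectors with $\operatorname{LCD}(u)\ge Q_0$ contains a $1/Q_0$-net of at most $(3Q_0)^m$ points. It contributes at most $4^d(3Q_0)^m(C/Q_0)^d\le C^d\exp(-n^{1.05}/2)$. This completes Step~1.

Consequently, if $\|Gy-h\|<s_0$ for some non-zero $h\in\{0,\pm1\}^d$, then $\|y\|\ge c/\sqrt n$ and $y/\|y\|$ is compressible. Now let $x\in X\setminus\{\pm x_1,\dots,\pm x_m\}$ have distance less than $s_0$ from the span.

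\emph{Step 2.} Suppose that $x$ differs from some $\pm x_i$ in at most $\beta d$ places. Take $h=(x\mp x_i)/2$. After deleting the rows in the support of $h$, the matrix $G$ maps a compressible vector to a vector of norm at most $1$. By (F1) and a union bound over supports, this has probability at most $e^{-cn}$ if $\beta$ is small. The choice of $\beta$ depends only on the constants in (F1).

\emph{Step 3.} Otherwise, any two columns of $\tilde G=(G,x)$ have inner product of modulus at most $(1-2\beta)d$. Hence $\|\tilde Gz\|\ge\sqrt{2\beta d}\,\|z\|$ for all $z$ with at most two non-zero entries. If $\|Gy-x\|<s_0$, then the unit vector $u$ in direction $(y,-1)$ has $\|\tilde Gu\|\le1$. Since $\|\tilde G\|\le C\sqrt n$, it has distance at least $c\sqrt\beta$ from all such $z$. It is also within $\rho$ of a vector with at most $\kappa d+1$ non-zero entries. For $\kappa$ small in terms of $\rho$, the set of unit vectors with these two properties contains a $4\rho$-net of at most $1.01^d$ points. Some net point $u_0$ has $\|\tilde Gu_0\|\le C\rho\sqrt d$. So all but $C^2\rho d$ coordinates of $\tilde Gu_0$ have modulus at most $\sqrt\rho$.

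Fix $u_0$ and let $x$ be uniform and independent of $G$. The coordinates of $\tilde Gu_0$ are independent, and each has modulus at most $\sqrt\rho$ with probability at most $\frac38$. Indeed, if three entries of $u_0$ exceed $\sqrt\rho$ in modulus, this is the Erd\H{o}s--Littlewood--Offord bound. If not, we condition on the signs at the two largest entries, and the Berry--Esseen theorem gives the bound $C\sqrt{\rho/\beta}\le\frac38$. For small $\rho$, the event above thus has probability at most $0.4^d$. So the expected number of vectors $x$ in this case is at most $(2\cdot1.01\cdot0.4)^d\le e^{-cn}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_balanced}]
Write $P=P_{[k]}$. Let $p$ be the largest even integer not exceeding $k/100$, and let $\delta_0$ be the largest power of two not exceeding $\Lambda^{-2}$. Enlarge $\mathcal F$ by the indicator functions in \eqref{eq_bal2}. Taking $m=d$ in \eqref{eq_subg} shows that $f\le C\sqrt n$ for all $f\in\mathcal F$.

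\emph{Step 1: large scales.} Assume Lemma~\ref{lem_kernels}(b) for this $k$. Let $u\in E$ be a unit vector and $\delta\in[\delta_0/4,1]$. By (F4), the slab $0<\ip{x}{u}\le\delta$ contains a proportion at most $C\delta$ of $X$. H\"older's inequality with exponent $\lceil\log(e/\delta)\rceil$ gives $M_\delta f(u)\le C\sqrt{\log(e/\delta)}\le\sqrt L$. If $e\in\mathcal N$ and $|\ip{e}{u}|\le\frac12$, then (F4) for the plane spanned by $u$ and $e$ bounds the left side of \eqref{eq_bal2} below by a positive absolute constant. The at most $2n$ elements of $X\setminus X'$ are negligible here.

\emph{Step 2: regular tuples.} For $(x_1,\dots,x_l)\in X^l$ with $l\le2p$, let $\eta$ be the largest number in $[0,1]$ such that
$$
  \Big\|\sum_it_iPx_i\Big\|\ge\eta\sqrt k\,\|t\|\qquad\text{for all }t\in\R^l.
$$
The tuple is \emph{regular} if $\eta\ge1/n$ and $a_{k+1},\dots,a_n,x_1,\dots,x_l$ are isolated. Regularity is preserved under permutations. It is also preserved under deletions, since a deleted entry has distance at least $\sqrt k/n\ge s_0$ from the remaining span. The tuple is \emph{critical} if its entries lie in $X'$ and are distinct up to sign, $(x_1,\dots,x_{l-1})$ is regular, and $(x_1,\dots,x_l)$ is not. Let $h\sqrt k$ denote the distance of $x_l$ from the span of $a_{k+1},\dots,a_n,x_1,\dots,x_{l-1}$. Critical tuples have $h\ge s_0/\sqrt k$.

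Let $A_k$ and the tuple be independent and uniform. We claim that
\begin{equation}\label{eq_eta}
  \PP(\eta\le s)\le(Cs)^{0.9k}\qquad\text{for }1/n\le s<1.
\end{equation}
We may assume $s\le\frac14$. By (F2) and a $\frac12$-net, the map $t\mapsto\sum_it_iPx_i$ has norm at most $\sqrt k/s$, except with probability $2\cdot5^le^{-ck/s^2}+e^{-cn}\le(Cs)^k$. If it has such a norm and $\eta\le s$, then some point of a fixed $s^2$-net of the sphere has an image of norm at most $2s\sqrt k$. By (F3), this has probability at most $(3/s^2)^l(Cs)^k$. Since $l\le k/50$, \eqref{eq_eta} follows.

From \eqref{eq_eta} we get $\EE[\eta^{-4p}\one_{\rm reg}]\le C^p$. Moreover, \eqref{eq_eta}, Lemma~\ref{lem_isolated}, and (F3) give
\begin{align*}
  \EE[h^{-1}\one_{\rm crit}]&\le n\,\PP(\text{not regular})+\int_n^{\sqrt k/s_0}\PP(h<1/t)\,dt\\
  &\le n\big((C/n)^{0.9k}+e^{-cn}\big)+\int_n^\infty(C/t)^{0.9k}dt+\frac{\sqrt k}{s_0}e^{-cn}\le n^{-0.8k}.
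\end{align*}
By Markov's inequality, w.h.p.\ $A_k$ satisfies
\begin{equation}\label{eq_cond}
  \EE[\eta^{-4p}\one_{\rm reg}\mid A_k]\le C^p,\qquad\EE[h^{-1}\one_{\rm crit}\mid A_k]\le n^{-k/2}\qquad(1\le l\le2p).
\end{equation}
Fix such an $A_k$ that also has full rank and isolated rows and satisfies Step~1.

\emph{Step 3: neighboring scales.} Let $u\in E$ be centered Gaussian with covariance $P/k$. Fix $f\in\mathcal F$ and a power of two $\delta\in[r_0/4,\delta_0/2]$. Put $R=\min\{2^n\delta,n^4\}\ge k$. Retain each $x\in X'$ independently with probability $R/(2^n\delta)$, and let $\mathcal S$ be the set of retained $x$ with $0<\ip{x}{u}\le2\delta$. With $\psi=\one_{(0,\delta]}-\one_{(\delta,2\delta]}$ define
$$
  Y=\sum_{x\in\mathcal S}f(x)\psi(\ip{x}{u}),\qquad\text{so that}\qquad\EE[Y\mid u]=4R\big(M_\delta f(u)-M_{2\delta}f(u)\big).
$$
Let $\mathcal G$ be the event that all tuples of at most $p$ distinct elements of $\mathcal S$ are regular. Expand $Y^p$, and let $Y^*$ be the sum of the terms whose distinct vectors form a regular tuple. Then $Y^p=Y^*$ on $\mathcal G$.

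Suppose that $\mathcal G$ fails. Every regular tuple from $\mathcal S$ of length at most $p$, including the empty one, is then an initial segment of a critical tuple from $\mathcal S$ of length at most $2p$. To see this, append the missing entries of an irregular tuple one by one, and note that $\mathcal S$ contains no opposite vectors. Hence the number $\nu$ of critical tuples from $\mathcal S$ is positive, and $|Y^*|\le(pn)^p\cdot2p\nu$.

For a fixed critical tuple, the variables $\ip{x_i}{u}$, $i<l$, have joint density at most $n^{l-1}$. Given these, $\ip{x_l}{u}$ is normal with standard deviation $h$. So \eqref{eq_cond} gives $\EE\nu\le\sum_{l=1}^{2p}(4Rn)^ln^{-k/2}$, and therefore
\begin{equation}\label{eq_error}
  \PP(\mathcal G^c)+\EE[|Y^*|\one_{\mathcal G^c}]\le n^{13p-k/2}\le n^{-k/3}.
\end{equation}

To bound $\EE Y^*$, group its terms by the partition of $[p]$ that records which vectors coincide. Let the blocks have sizes $m_1,\dots,m_l$. For a regular tuple, the covariance matrix of $(\ip{x_i}{u})_{i\le l}$ is at least $\eta^2$ times the identity. Fourier inversion gives
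$$
  \Big|\EE\prod_{i=1}^l\psi^{m_i}(\ip{x_i}{u})\Big|\le\prod_{i=1}^l\int_\R|\widehat{\psi^{m_i}}(t)|\,e^{-\eta^2t^2/2}\,dt.
$$
Each factor is at most $C\delta/\eta$. If $m_i=1$, it is at most $C\delta^2/\eta^2$, because $\int\psi=0$ implies $|\hat\psi(t)|\le C\delta^2|t|$. By Cauchy--Schwarz, \eqref{eq_subg}, and \eqref{eq_cond}, the average of $\one_{\rm reg}\eta^{-2p}\prod_if(x_i)^{m_i}$ over $X^l$ is at most $C^p\prod_im_i^{m_i/2}$. The number of tuples times the probability of retaining one is at most $(2R/\delta)^l$. Put $\beta_1=R\delta$ and $\beta_m=Rm^{m/2}$ for $m\ge2$. By the exponential formula, for every $t>0$,
$$
  |\EE Y^*|\le C^p\sum_{\text{partitions}}\ \prod_i\beta_{m_i}\le C^p\,p!\,t^{-p}\exp\Big(\sum_{m\ge1}\frac{\beta_mt^m}{m!}\Big).
$$
For $t=p/(R\delta+\sqrt{kR})\le1$ the exponent is at most $p+CRt^2\le Cp$. Together with \eqref{eq_error}, this gives $\EE[Y^p\one_{\mathcal G}]\le C^p(R\delta+\sqrt{kR})^p$. Consequently,
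\begin{equation}\label{eq_tail}
  \PP\big(|Y|>\Lambda(R\delta+\sqrt{kR})\big)\le(C/\Lambda)^p+n^{-k/3}\le L^{-9k}.
\end{equation}

\emph{Step 4: summing over the scales.} If $2^n\delta\le n^4$, then $Y=\EE[Y\mid u]$. Otherwise $R=n^4$, and the conditional variance of $Y$ is at most $C\sqrt n\,R\,M_{2\delta}f(u)$. So, whenever $M_{2\delta}f(u)\le\sqrt n$, we have $|Y-\EE[Y\mid u]|\le CRn^{-3/2}$ with conditional probability at least $\frac12$. By \eqref{eq_tail}, the implication
\begin{equation}\label{eq_step}
  M_{2\delta}f(u)\le\sqrt n\ \Longrightarrow\ |M_\delta f(u)-M_{2\delta}f(u)|\le\Lambda\big(\delta+\sqrt{k/R}\big)+Cn^{-3/2}
\end{equation}
fails with probability at most $2L^{-9k}$. There are at most $n$ scales and $2L^{3k}$ functions. So all these implications hold, except with probability $4nL^{-6k}$. The bounds in \eqref{eq_step} sum over the scales to $O(\Lambda^{-1/2}+n^{-1/2})=o(1)$.

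Suppose that all implications hold and $\frac12\le\|u\|\le2$. Step~1 and downward induction on $\delta$ give $M_\delta f(u)=M_{\delta_0}f(u)+o(1)$ for all $f\in\mathcal F$ and all powers of two $\delta\in[r_0/4,\delta_0]$. For $\delta'\in[r_0,\delta_0/4]$, the slab of width $\delta'$ for $u/\|u\|$ lies between two such slabs for $u$, with widths in $[\delta'/4,4\delta']$. Thus $u/\|u\|$ satisfies \eqref{eq_bal1} and \eqref{eq_bal2} at these scales. Step~1 covers the larger scales. Finally, $u/\|u\|$ has law $\sigma$ and is independent of $\|u\|$, which lies in $[\frac12,2]$ with probability at least $\frac12$. Hence $\sigma(\Omega)\le8nL^{-6k}\le L^{-5k}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_small}]
By \eqref{eq_decomp}, $\lambda_i=\theta_i+\xi_i$ for $i>k$, where $\xi=U_k^Tg$ is independent of $\theta$ given $A$. For $J\subseteq\{k+1,\dots,n\}$ let $\Gamma_J$ be the Gram matrix of the vectors $P_Ja_i$, $i\in J$. By the Schur complement formula, $\lambda_J$ has conditional covariance $\Gamma_J^{-1}$. Put $\tau=k^{-1/2}$ and
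$$
  \rho_t=\frac{|\{i>k\mid|\theta_i|\le t\}|}{2t(n-k)}.
$$
It suffices to show that $\rho_\tau\ge1/L$ w.h.p.

Fix $t\in(0,1)$. Let $\mathcal H$ be the event that $A$ has full rank, satisfies Lemma~\ref{lem_kernels}(c), and has $\|\Gamma_J\|\le L^2$ for all $|J|\le2$. By (F2), $\mathcal H$ holds w.h.p., and $\EE[\|\Gamma_J\|^2\one_{\mathcal H}]\le C$ for $|J|\le2$. On $\mathcal H$ the covariance of $\xi_J$ has norm at most $2/k$, so the inverse covariance of $\theta_J$ has norm at most $2\|\Gamma_J\|$. For $|J|=2$, the density of $\theta_J$ therefore varies by at most $Ct^2\|\Gamma_J\|^2$ on $[-t,t]^2$.

The function $\chi=\frac1{2\tau}\one_{[-\tau,\tau]}-\frac1{2t}\one_{[-t,t]}$ has integral zero and $\int|\chi|\le2$. Hence $|\EE[\chi(\theta_i)\chi(\theta_l)\one_{\mathcal H}]|\le Ct^2$ for $i\ne l$, while $\EE[\chi(\theta_i)^2\one_{\mathcal H}]\le CL/\tau$. Summing gives
\begin{equation}\label{eq_rho}
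  \EE[(\rho_\tau-\rho_t)^2\one_{\mathcal H}]\le Ct^2+o(1).
\end{equation}

To find the limit of $\rho_t$ we project onto few dimensions, as in \cite{TV}. Let $|J|=m$ be fixed. The space $E_J$ is independent of the rows in $J$ and has the law of $E_{[m]}$. By Lemma~\ref{lem_kernels}(b) and (F4), $\Gamma_J$ converges in law to the Gram matrix $\Gamma$ of $m$ independent standard Gaussian vectors in $\R^{m+1}$. Since $\xi_J\to0$ in probability, $\theta_J$ converges in law to $\Gamma^{-1/2}\zeta$, with an independent standard Gaussian $\zeta\in\R^m$. This limit is rotation invariant. For each unit vector $y$, the variable $1/(y^T\Gamma^{-1}y)$ is distributed as the squared distance of one of the $m$ vectors from the span of the others, that is, as $\chi_2^2$. So the limit has the law of $\zeta/\varrho$, where $\varrho>0$ is independent of $\zeta$ and $\varrho^2\sim\chi^2_2$.

The $\theta_i$ are exchangeable. So all moments of the bounded variable $\rho_t$ converge to those of $(2\Phi(t\varrho)-1)/(2t)$, where $\Phi$ is the standard normal distribution function. With \eqref{eq_rho} and Markov's inequality we obtain
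$$
  \limsup_{n\to\infty}\PP(\rho_\tau<\sqrt t)\le Ct+\PP\Big(\frac{2\Phi(t\varrho)-1}{2t}\le2\sqrt t\Big).
$$
As $t\to0$, the fraction tends to $\varrho/\sqrt{2\pi}>0$, so the right side tends to zero. Hence $\PP(\rho_\tau<1/L)\to0$.
\end{proof}

\end{document}
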